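\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\ND}{\mathcal N_{\mathrm D}}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\Lap}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\CF}{C_{\mathrm F}}
\newcommand{\VV}{\boldsymbol V\times\boldsymbol V}

\title[Two-level preconditioning of beam networks]{A short convergence proof for two-level preconditioning of beam networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

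\begin{abstract}
Beam network models of fibrous materials lead to ill-conditioned linear
systems, which can be preconditioned by a two-level Schwarz method on an
overlaid Cartesian mesh. We give a short, self-contained proof of the uniform
condition number bound of G\"ortz, Hauck, M{\aa}lqvist, Rupp, and Swoboda for
linear elements, treating the stationary problem and implicit time steps
together. The network is assumed to be homogeneous and locally connected, with
a bounded number of short edges, on a scale $R_0$. The coarse mesh consists of
cubes of side $H\ge 2R_0$, and the clamped boundary is a union of coarse faces
in which fixed nodes are $R_0$-dense. One path count and a partition of unity
replace the graph eigenvalue bounds and interpolation estimates of the earlier
analysis. The isoperimetric hypothesis is not needed, and the bound does not
involve the homogeneity constant. Two examples show that the original
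statement must be corrected in its choice of norm and in the wording of its
boundary hypothesis; it is the corrected statement that we prove.
\end{abstract}

\maketitle

\section{Introduction}

Paper and other fibrous materials can be modeled as graphs whose edges are
elastic beams. The resulting linear systems are large and badly conditioned,
and an irregular graph comes with no natural coarse level. G\"ortz, Hellman,
and M{\aa}lqvist \cite{GHM24} supply one by laying a Cartesian mesh over the
network. Its finite element functions form the coarse space of an additive
Schwarz preconditioner, and its vertex patches are the subdomains. G\"ortz,
Hauck, M{\aa}lqvist, Rupp, and Swoboda \cite[Thm.~4.4]{GHMRS25} apply this
method to stationary and time-dependent Timoshenko beam networks. They state
that, under structural assumptions on the network, the conjugate gradient
method converges at a rate independent of the mesh sizes. This theorem is the
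subject of the present article.

The only earlier proof we know is the one indicated in \cite{GHMRS25}, which
rests on \cite{GHM24}. There, an isoperimetric inequality provides eigenvalue
bounds on subgraphs. Poincar\'e and Friedrichs inequalities are established
and used to prove approximation and stability estimates for a
quasi-interpolation operator, and these give a stable decomposition. For time
steps, the decomposition argument has to be repeated with a different operator.
Multiscale methods for networks are studied in \cite{HM24,Vas24,ZZYC26}. They
use other coarse spaces and do not address this theorem.

Our proof has two steps. First, we join the nodes of each patch to nodes along
one coarse face by staircase paths and count how often each part of the patch
is visited. This gives the Poincar\'e and Friedrichs inequalities at once
(Lemma~\ref{lem:PF}). Second, we subtract the best constant on each patch and
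multiply by the hat function (Lemma~\ref{lem:split}). The energy of the coarse
component then follows from the triangle inequality, so no interpolation
estimate is needed, and the mass term of a time step costs one line. The only
nonelementary result quoted in the proof is the Chebyshev bound for conjugate
gradients. Under Assumption~\ref{ass:network}, for linear elements and cubes of
side $H\ge2R_0$, the resulting condition number bound depends only on the
spectral equivalence constants and on the volume constant $\nu_1$.

The ingredients are classical. Path counting is the method of Diaconis and
Stroock \cite{DS91}, comparison with a coarser graph is in the spirit of Kanai
\cite{Kan85}, and averaging over a face to respect boundary conditions is
borrowed from Scott and Zhang \cite{SZ90}. The splitting is the partition of
unity argument of \cite{MB96}, as used for Schwarz methods in
\cite{GLS07,EGLW12}. The last step is standard Schwarz theory \cite{Xu92}. What
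is new is the observation that these tools suffice for networks, and that
connectivity is needed on one scale only.

Our statement departs from the printed one in two respects, and
Section~\ref{sec:examples} shows that the printed version is false in each.
\begin{itemize}
\item The error bound with prefactor $2$ holds in the energy norm. In the
$\VV$-norm of \cite{GHMRS25}, the rate is the same but the prefactor is larger.
\item The boundary density condition in \cite{GHMRS25} only asks that each
fixed node have another fixed node nearby. We ask that each point of the
clamped boundary, a union of coarse faces, have a fixed node nearby. This
matches the purpose that \cite{GHMRS25} gives for the condition and, as we
recall it, the formulation in \cite{GHM24}.
\end{itemize}

\subsection*{Outline}
Section~\ref{sec:problem} sets up the discrete problems, and
Section~\ref{sec:precond} defines the preconditioner and states the theorem.
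The proof occupies Section~\ref{sec:analysis}. The two counterexamples are in
Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Timoshenko beam network problems}\label{sec:problem}

Let $\G=(\N,\E)$ be a finite connected graph with nodes in
$\Omega=[0,l_1]\times[0,l_2]\times[0,l_3]$ and straight edges $e=\{x,y\}$ of
length $h_e=|x-y|>0$. Let $\ND\subset\N$ be a nonempty set of fixed nodes. We
collect displacement and rotation in $v=(u,r)$ and set
\[
 \V\coloneqq\{v\colon\N\to\mathbb R^6 : v=0\text{ on }\ND\}.
\]
Functions in $\V$ are extended linearly along edges. A prime denotes the
derivative along an edge, $\boldsymbol i$ its unit tangent, and $\|\cdot\|$ the
$L^2$-norm on the union $\Sigma$ of the edges. For a symmetric bilinear form
$q$, we write $q(v)=q(v,v)$.

\subsection{Stationary problem and time steps}
The stiffness and mass forms are
\begin{align*}
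 a(v)&\coloneqq\int_\Sigma \boldsymbol B(u'+\boldsymbol i\times r)\cdot(u'+\boldsymbol i\times r)+\boldsymbol Cr'\cdot r'\,\mathrm dx,\\
 m(v)&\coloneqq\int_\Sigma c\,|u|^2+\boldsymbol Dr\cdot r\,\mathrm dx.
\end{align*}
Here $c$ and the eigenvalues of the symmetric matrix fields
$\boldsymbol B,\boldsymbol C,\boldsymbol D$ lie in an interval
$[\gamma_0,\gamma_1]\subset(0,\infty)$. The linear system to be solved has the
form $a^*\coloneqq a$ in the stationary case. For a step of size $\tau>0$ of
the $\theta$-scheme with $\theta>0$, it has the form
$a^*\coloneqq m+\tau^2\theta a$. The energy norm is
$\|v\|_*\coloneqq a^*(v)^{1/2}$.

\subsection{Spectral equivalence}
With the nodal weights $\mu_x\coloneqq\frac12\sum_{e\ni x}h_e$, define
\[
 \M(v)\coloneqq\sum_{x\in\N}\mu_x|v(x)|^2,\qquad
 \Lap_e(v)\coloneqq\frac{|v(x)-v(y)|^2}{h_e},\qquad
 \Lap(v)\coloneqq\sum_{e\in\E}\Lap_e(v),
\]
where $e=\{x,y\}$. The norm used in \cite{GHMRS25} is
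$\|v\|_{\VV}=\|v'\|=\Lap(v)^{1/2}$. As there, the result is expressed through
constants $0<\alpha\le\beta$ with
\begin{equation}\label{eq:equiv}
 \alpha\Lap\le a\le\beta\Lap,\qquad \alpha\M\le m\le\beta\M\qquad\text{on }\V.
\end{equation}
Hence $\alpha\K\le a^*\le\beta\K$, where $\K\coloneqq\Lap$ in the stationary
case and $\K\coloneqq\M+\tau^2\theta\Lap$ for a time step.

\begin{remark}[Explicit constants]\label{rem:constants}
Since $\G$ is connected and $\ND\neq\emptyset$, there is a $\CF$ with
$\|v\|\le\CF\|v'\|$ on $\V$. By the triangle inequality, each of $\Lap(v)$ and
$\|u'+\boldsymbol i\times r\|^2+\|r'\|^2$ is at most $2(1+\CF^2)$ times the
other. Integration over each edge gives $\M(v)/3\le\|v\|^2\le\M(v)$. So
\eqref{eq:equiv} holds with $\alpha=\gamma_0/(3+3\CF^2)$ and
$\beta=2\gamma_1(1+\CF^2)$.
\end{remark}

\section{Subspace decomposition preconditioner}\label{sec:precond}

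Let $\mathcal T_H$ be a Cartesian mesh of $\Omega$ by closed cubes of side $H$.
Denote its vertices by $z_1,\dots,z_J$, the trilinear hat functions by
$\varphi_i$, and their closed supports by $U_i$. The clamped boundary
$\Gamma\subset\partial\Omega$ is a union of closed faces of $\mathcal T_H$, and
$\ND\subset\Gamma$. Restricting the $\varphi_i$ to $\N$, we define
\[
 \V_0\coloneqq\Big\{\sum_{z_i\notin\Gamma}c_i\varphi_i : c_i\in\mathbb R^6\Big\},\qquad
 \V_i\coloneqq\{v\in\V : v=0\text{ on }\N\setminus U_i\},\quad 1\le i\le J.
\]
Note that $\V_0\subset\V$, because $\varphi_i$ vanishes on $\Gamma$ whenever
$z_i\notin\Gamma$. With $P_i$ the $a^*$-orthogonal projection onto $\V_i$, the
preconditioned operator is
\[
 P\coloneqq P_0+P_1+\dots+P_J,
\]
and $\kappa\coloneqq\lambda_{\max}(P)/\lambda_{\min}(P)$ is its condition
number.

We write $B_R(x)\coloneqq\prod_k[x_k-R,x_k+R)$, closing the $k$th interval if
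$x_k+R=l_k$, and $\mu(B)\coloneqq\sum_{x\in\N\cap B}\mu_x$.

\begin{assumption}[Network assumptions]\label{ass:network}
There are $R_0,\sigma,\nu_1>0$ with the following properties.
\begin{enumerate}
\item (homogeneity) For $R\ge R_0$, any two boxes $B_R(x),B_R(y)\subset\Omega$
satisfy $\mu(B_R(x))\le\sigma\mu(B_R(y))$.
\item (connectivity) For $R\ge R_0$ and $x\in\Omega$, some connected subgraph
contains every edge with an endpoint in $B_R(x)$, has all its nodes in
$B_{R+R_0}(x)$, and has degree sum at most $\nu_1(R/R_0)^3$.
\item (locality) Every edge is shorter than $R_0$.
\item (boundary density) Every point of $\Gamma$ is at distance less than $R_0$
from $\ND$.
\end{enumerate}
\end{assumption}

Conditions (1)--(3) are part of \cite[Ass.~4.3]{GHMRS25}, where the exponent in
(2) is a dimension $d\le3$. That assumption also imposes an isoperimetric
inequality with a constant $\nu_2$ on the subgraphs in (2), which we omit.

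\begin{theorem}[Preconditioned conjugate gradient method]\label{thm:main}
Let Assumption~\ref{ass:network} hold and let $H\ge2R_0$. There is an absolute
constant $C$ such that, for the stationary problem and for every time step,
\begin{equation}\label{eq:kappa}
 \kappa\le C\,\frac\beta\alpha\,(1+\nu_1^2).
\end{equation}
With $\rho\coloneqq(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the error
$\varepsilon^{(\ell)}$ after $\ell$ preconditioned conjugate gradient
iterations satisfies
\begin{equation}\label{eq:cg}
 \|\varepsilon^{(\ell)}\|_*\le2\rho^\ell\|\varepsilon^{(0)}\|_*,\qquad
 \|\varepsilon^{(\ell)}\|_{\VV}\le2C_*\rho^\ell\|\varepsilon^{(0)}\|_{\VV}.
\end{equation}
Here $C_*^2=\beta/\alpha$ in the stationary case, and
$C_*^2=(\beta/\alpha)\big(1+3\CF^2/(\tau^2\theta)\big)$ for a time step.
\end{theorem}

\section{Convergence analysis}\label{sec:analysis}

In this section the hypotheses of Theorem~\ref{thm:main} are in force, and
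$\lesssim$ hides only absolute constants.

\subsection{Cells}
Set $n\coloneqq\lfloor H/(2R_0)\rfloor\ge1$ and cut every element into $n^3$
closed cubes, which we call \emph{cells}. Their side $s=H/n$ satisfies
$2R_0\le s<4R_0$.

\begin{lemma}[Local structure]\label{lem:cells}
Every cell $Q$ contains a node, and it contains a fixed node if one of its
faces lies in $\Gamma$. Moreover, there are connected subgraphs $\G_Q$ such
that
\begin{enumerate}
\item[(i)] $\G_Q$ contains all edges with an endpoint in $Q$ or in a cell
sharing a face with $Q$;
\item[(ii)] the total edge length of $\G_Q$ is $\lesssim\nu_1H/n$;
\item[(iii)] each edge belongs to $\G_Q$ for at most $6^3$ cells $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The boxes $B_{R_0}(x)\subset\Omega$ cover $\Omega$, so one of them has positive
weight $\mu$. By homogeneity they all do, and every cell contains such a box.
If a face of $Q$ lies in $\Gamma$, then some fixed node is within $R_0\le s/2$
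of the midpoint of that face. This node lies in $\Omega$, hence in $Q$.

Let $\G_Q$ be the subgraph given by the connectivity assumption for $R=2s$ and
the center of $Q$. Then (i) holds. Since $R<8R_0$, the subgraph has
$\lesssim\nu_1$ edges, each shorter than $R_0<H/n$, which is (ii). Its nodes
are within $5s/2$ of the center of $Q$ in the maximum norm, which gives (iii).
\end{proof}

\subsection{Approximation by constants}
Let $\M_i(w)\coloneqq\sum_{x\in\N\cap U_i}\mu_x|w(x)|^2$. We call a constant
$c_i\in\mathbb R^6$ \emph{admissible} if $z_i\notin\Gamma$ or $c_i=0$.

\begin{lemma}[Poincar\'e--Friedrichs inequality]\label{lem:PF}
For every $v\in\V$ there are admissible constants $c_1,\dots,c_J$ with
\[
 \sum_{i=1}^J\M_i(v-c_i)\lesssim\nu_1^2H^2\Lap(v).
\]
\end{lemma}

\begin{proof}
Fix $i$. Choose an element $T$ and a face $F$ of $T$ containing $z_i$, with
$F\subset\Gamma$ if $z_i\in\Gamma$. Let $S$ be the set of the $n^2$ cells of
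$T$ that have a face in $F$. In each $Q\in S$ pick a node $y_Q$, taking a fixed
node if $z_i\in\Gamma$. Then
\[
 c_i\coloneqq n^{-2}\sum_{Q\in S}v(y_Q)
\]
is admissible.

The patch $U_i$ is a box with at most $2n$ cells in each direction. Label these
cells by integer triples, ordering the axes so that the third is normal to $F$.
Join a cell $K=(k_1,k_2,k_3)$ of $U_i$ to $Q=(q_1,q_2,q_3)\in S$ by the
staircase $\pi(K,Q)$ made of the three straight rows of cells
\[
 (k_1,k_2,k_3)\to(q_1,k_2,k_3)\to(q_1,q_2,k_3)\to(q_1,q_2,q_3).
\]
It stays in $U_i$ and has at most $6n$ cells. By Lemma~\ref{lem:cells}, the
subgraphs of consecutive cells have a node in common. Thus the union of the
$\G_Z$ over $Z\in\pi(K,Q)$ is connected and has total length $\lesssim\nu_1H$.
It contains a simple path from any node $x\in K$ to $y_Q$, and the
Cauchy--Schwarz inequality along this path gives
\[
 |v(x)-v(y_Q)|^2\lesssim\nu_1H\sum_{Z\in\pi(K,Q)}g_Z,\qquad
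 g_Z\coloneqq\sum_{e\in\G_Z}\Lap_e(v).
\]
We average over $Q\in S$ using convexity, multiply by $\mu_x$, and sum over $x$
and $K$. Since $\mu(K)\lesssim\nu_1H/n$ by (i) and (ii), we obtain
\[
 \M_i(v-c_i)\lesssim\frac{\nu_1^2H^2}{n^3}\sum_{K\subset U_i}\sum_{Q\in S}\ \sum_{Z\in\pi(K,Q)}g_Z .
\]

A pair $(K,Q)$ has five free indices $k_1,k_2,k_3,q_1,q_2$, each taking at most
$2n$ values. Requiring a given cell $Z$ to lie in the first, second, or third
row determines two of them, namely $(k_2,k_3)$, $(q_1,k_3)$, or $(q_1,q_2)$.
So $Z$ lies on at most $3(2n)^3$ staircases, and
\[
 \M_i(v-c_i)\lesssim\nu_1^2H^2\sum_{Z\subset U_i}g_Z .
\]
Each cell lies in eight patches, and $\sum_Zg_Z\lesssim\Lap(v)$ by (iii).
Summing over $i$ completes the proof.
\end{proof}

\subsection{Stable decomposition}
If $U_i$ contains an endpoint of an edge, then $z_i$ is at distance less than
$3H/2$ from the midpoint of that edge in the maximum norm. For a given edge,
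this happens for at most $27$ indices $i$. As $a^*$ is a sum over the edges of
nonnegative forms in the two endpoint values, it follows that
\begin{equation}\label{eq:overlap}
 \Big\|\sum_{i=1}^Jw_i\Big\|_*^2\le27\sum_{i=1}^J\|w_i\|_*^2\qquad\text{for all }w_i\in\V_i .
\end{equation}

\begin{lemma}[Stable decomposition]\label{lem:split}
Every $v\in\V$ can be written as $v=\sum_{i=0}^Jv_i$ with $v_i\in\V_i$ and
\[
 \sum_{i=0}^J\|v_i\|_*^2\le C_0\|v\|_*^2,\qquad C_0\lesssim\frac\beta\alpha(1+\nu_1^2).
\]
\end{lemma}

\begin{proof}
Let $c_i$ minimize $\M_i(v-c_i)$ among the admissible constants, and set
\[
 v_0\coloneqq\sum_{i=1}^Jc_i\varphi_i,\qquad v_i\coloneqq\varphi_i\,(v-c_i),\quad1\le i\le J.
\]
These functions sum to $v$ because $\sum_i\varphi_i=1$. By admissibility, each
$c_i\varphi_i$ vanishes on $\Gamma$, and $v_i\in\V_i$ for all $i\ge0$.

Zero is always admissible, so $\M(v_i)\le\M_i(v-c_i)\le\M_i(v)$ for $i\ge1$.
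Hence $\sum_{i\ge1}\M(v_i)\le27\M(v)$.

Only edges $e=\{x,y\}$ with an endpoint $x\in U_i$ contribute to $\Lap(v_i)$.
For such an edge,
\[
 v_i(x)-v_i(y)=\varphi_i(y)\big(v(x)-v(y)\big)+\big(\varphi_i(x)-\varphi_i(y)\big)\big(v(x)-c_i\big).
\]
Since $0\le\varphi_i\le1$ and $|\nabla\varphi_i|\le\sqrt3/H$, we get
$\Lap_e(v_i)\le2\Lap_e(v)+6H^{-2}h_e|v(x)-c_i|^2$. Summing, and applying
Lemma~\ref{lem:PF} and the minimality of the $c_i$, we find
\[
 \sum_{i\ge1}\Lap(v_i)\le54\,\Lap(v)+12H^{-2}\sum_{i\ge1}\M_i(v-c_i)\lesssim(1+\nu_1^2)\Lap(v).
\]
Thus $\sum_{i\ge1}\K(v_i)\lesssim(1+\nu_1^2)\K(v)$ for either choice of $\K$,
and \eqref{eq:equiv} gives the claimed bound for the terms with $i\ge1$.
Finally, $v_0=v-\sum_{i\ge1}v_i$, so \eqref{eq:overlap} yields
$\|v_0\|_*^2\le2\|v\|_*^2+54\sum_{i\ge1}\|v_i\|_*^2$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
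The operator $P$ is $a^*$-self-adjoint, and $a^*(Pv,v)=\sum_i\|P_iv\|_*^2$.
With the decomposition of Lemma~\ref{lem:split},
\[
 \|v\|_*^2=\sum_{i=0}^Ja^*(P_iv,v_i)\le a^*(Pv,v)^{1/2}\,C_0^{1/2}\|v\|_*,
\]
so $\lambda_{\min}(P)\ge1/C_0$. For $w=\sum_{i\ge1}P_iv$, estimate
\eqref{eq:overlap} reads $\|w\|_*^2\le27\,a^*(w,v)$. Hence
$\|w\|_*\le27\|v\|_*$ and $\lambda_{\max}(P)\le28$. This proves
\eqref{eq:kappa}.

The conjugate gradient error $\varepsilon^{(\ell)}$ has the least energy norm
among the vectors $p(P)\varepsilon^{(0)}$, where $p$ is a polynomial of degree
at most $\ell$ with $p(0)=1$. A scaled Chebyshev polynomial of this kind is
bounded by $2\rho^\ell$ on the spectrum of $P$; see
\cite[Secs.~6.11 and~9.2]{Saa03}. This is the first bound in \eqref{eq:cg}.
The second follows from $\alpha\K\le a^*\le\beta\K$ and, for a time step, from
$\tau^2\theta\Lap\le\K\le(\tau^2\theta+3\CF^2)\Lap$.
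\end{proof}

\begin{remark}[Mesh refinement]
Subdividing edges increases the edge count, and with it $\nu_1$. Nevertheless,
\eqref{eq:kappa} holds for every subdivision with the $\nu_1$ of the original
network. Indeed, an original edge that meets $Q$ or a neighboring cell has an
endpoint in the box of radius $2s$ used to define $\G_Q$. The subdivided graphs
$\G_Q$ therefore still satisfy (i)--(iii), and $\nu_1$ enters the rest of the
proof only through (ii).
\end{remark}

\section{Examples}\label{sec:examples}

The following stationary examples justify the two corrections. They play no
role in the proof. In both, $\Omega=[0,1]^3$.

\subsection{The choice of norm}
Let $H=1$, $R_0=1/2$, and $\Gamma=\{x_1=0\}$. Place a square grid of spacing
$1/4$ in $\Gamma$ and fix all its nodes. Add three free nodes $(1/4,j/4,1/2)$,
$j=1,2,3$, each attached by one edge to $(0,j/4,1/2)$. Let $\boldsymbol B=4I$
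on the middle one of these edges and $\boldsymbol B=I$ elsewhere, and let
$\boldsymbol C=I$. Assumption~\ref{ass:network} and \cite[Ass.~4.3]{GHMRS25}
both hold, with the whole graph serving as every subgraph.

All eight local spaces equal $\V$, and $\V_0$ consists of the functions that
are affine in $j$. Hence $P=8I+P_0$ and $\kappa=9/8$. Write $(t_1,t_2,t_3)$ for
a purely axial displacement of the free nodes. Such displacements are
$a$-orthogonal to all other components and have energy
$4(t_1^2+4t_2^2+t_3^2)$. The displacement $f=-(4,4,4)$ lies in $\V_0$, while
$g=(6,-3,6)$ is $a$-orthogonal to $\V_0$. We have $a(f)=384$ and $a(g)=432$.
For $\varepsilon^{(0)}=f+g=(2,-7,2)$, the first step length is
$(9a(f)+8a(g))/(81a(f)+64a(g))=2/17$, so that
$\varepsilon^{(1)}=(g-f)/17=(10,1,10)/17$. Therefore
\[
 \frac{\|\varepsilon^{(1)}\|_{\VV}}{\|\varepsilon^{(0)}\|_{\VV}}
 =\frac1{17}\sqrt{\frac{201}{57}}>0.11,\qquad\text{whereas}\qquad 2\rho<0.06 .
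\]
The factor $C_*$ in \eqref{eq:cg} thus cannot be omitted.

\subsection{Boundary density}
For an integer $k\ge4$, let $H=1/k$, let $\G$ be the cubic lattice of spacing
$h=H^2$, and set $R_0=2h$ and $\boldsymbol B=\boldsymbol C=I$. Fix all nodes in
$\{x_1=0\}$. In the face $\{x_1=1\}$, fix each coarse vertex and one of its
lattice neighbors in that face. Every fixed node then has another one within
distance $h<R_0$, as \cite{GHMRS25} requires.

The other conditions of \cite[Ass.~4.3]{GHMRS25} hold with $d=3$ and with
$\sigma,\nu_1,\nu_2$ independent of $k$. To see this, take as subgraphs the
lattice boxes in $B_{R+R_0}(x)\cap\Omega$. They have bounded aspect ratio, so
the isoperimetric condition follows from the relative isoperimetric inequality
in a box, applied to unions of cubes of side $h$ centered at nodes. The
Cauchy--Schwarz inequality along lattice lines in the $x_1$-direction gives
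$\M\le3\Lap$ on $\V$. By Remark~\ref{rem:constants}, $\alpha$ and $\beta$ can
also be chosen independently of $k$.

Let $v$ have first component $x_1$ at the free nodes and vanish otherwise. Then
\[
 \Lap(v)\lesssim h^{-3}h+H^{-2}h^{-1}=2h^{-2}.
\]
Consider any decomposition $v=\sum_{i\ge0}v_i$ with $v_i\in\V_i$. A piecewise
trilinear function that vanishes at the fixed nodes vanishes on all of
$\{x_1=1\}$. At each of the $\gtrsim h^{-2}$ free nodes $x$ of that face we
therefore have $v_0(x)=0$, and so $\sum_{i\ge1}|v_i(x)|^2\ge1/27$. If
$v_i(x)\ne0$, then $v_i$ drops to zero within distance $3H$ along the
$x_1$-line through $x$. This contributes at least $|v_i(x)|^2/(3H)$ to
$\Lap(v_i)$. The lines are disjoint, whence
\[
 \sum_{i\ge1}\Lap(v_i)\gtrsim H^{-1}h^{-2}\gtrsim H^{-1}\Lap(v).
\]
The particular decomposition $v_i=P_iP^{-1}v$ satisfies
$\sum_ia(v_i)=a(P^{-1}v,v)\le a(v)/\lambda_{\min}(P)$. Thus
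$\lambda_{\min}(P)\lesssim H$. Since $\lambda_{\max}(P)\ge1$, we conclude that
$\kappa\gtrsim1/H$ is unbounded.

If $\Gamma$ is taken to be $\{x_1=0\}$ together with tiny squares around the
other fixed nodes, the same example satisfies condition (4) of
Assumption~\ref{ass:network}. So the requirement that the coarse mesh resolve
$\Gamma$ cannot simply be dropped either.

\section{Conclusions and future work}\label{sec:conclusion}

Under Assumption~\ref{ass:network}, uniform convergence of the two-level method
follows from a path count and a partition of unity. Homogeneity is used only to
place a node in every cell, connectivity is used at one radius, and
isoperimetry is not used. The argument does rely on a box-shaped domain without
large voids and on a clamped boundary resolved by the coarse mesh. It would be
of interest to find equally simple path systems for subdomains produced by
graph partitioning.

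\end{document}
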